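# A Short Proof That the Zig-zag Block Schedule Is Within 2× of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

When a large language model (LLM) does not fit on a GPU, the order of computation determines how often its weights must be reloaded. Sheng et al. (2023) showed that the zig-zag block schedule of their FlexGen system needs at most twice the I/O of an optimal schedule. We prove this theorem in two short paragraphs by adding up the memory in use at every weight load. The proof needs no state space, periodicity argument, or construction of an optimal schedule, and its lower bound holds for every finite execution. Separately, we show that the constant 2 is sharp, examine the rounding convention behind the theorem, and extend the bound to GPUs that hold several layers.

## 1 Introduction

Offloading lets a single GPU run a model much larger than its memory, one layer at a time. Loading a layer is expensive, so each load should serve many prompts. However, every unfinished prompt holds a growing key-value (KV) cache, which limits how many prompts can be in progress.

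FlexGen (Sheng et al., 2023) handles this trade-off with the *zig-zag block schedule*. It takes as many prompts as will fit at their final size and advances them together. Theorem 4.1 of that paper states that no schedule improves on this by more than a factor of two.

The challenge is that a competing schedule is infinite and may start and pause prompts arbitrarily. The original proof proceeds in five steps:

1. It defines working states and proves that a sequence of moves returning to its starting state computes every column equally often.
2. It finds a recurring state in an optimal schedule and makes that schedule periodic by an exchange argument.
3. It bounds the number of loads in one period by counting memory.
4. It shows that a diagonal schedule attains this bound.
5. It compares the average memory of the zig-zag schedule with its peak.

**(Contribution 1)** We prove the theorem without steps 1, 2 and 4. A prompt cannot pass from one layer to the next without waiting through a load, so each of its intermediate cache sizes is visible at some load. This makes the count of step 3 available for an arbitrary schedule. Pairing early cache sizes with late ones then gives the constant 2.

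**(Contribution 2)** We examine the scope of the theorem: the sharpness of the constant, the effect of integer block sizes, and the case of several resident layers. None of these results is used in the main proof.

## 2 Related Work

On the **system** side, the model, both schedules and the theorem are due to Sheng et al. (2023, Section 4 and Appendix A.2). Theirs is the only earlier proof we know. We keep two of its ideas: dividing total memory consumption by capacity, and observing that a growing cache averages at least half its peak. Our contribution is to apply these ideas directly. We neither use nor reprove their auxiliary result that the diagonal schedule is asymptotically optimal.

On the **algorithm** side, the same accounting appears in scheduling models whose clock advances once per generated token. Feng et al. (2026) use *memory-time area* to bound total flow time, and they analyze staggered starts. Wang et al. (2026, Lemma 4) bound reserved memory-time by twice the memory-time required. Ao et al. (2026) show that synchronized requests can lose up to half of the throughput, and Wu et al. (2026) determine the best sustainable starting rate for identical growing jobs. Our argument is an area argument with weight loads as the clock.

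More broadly, the count is a form of Little's law (Little, 1961), and the pairing is the familiar device for summing an arithmetic progression. The extension in Section 4.3 uses two standard paging ideas: counting the distinct pages in a window (see Sleator and Tarjan, 1985), and evicting the most recently used page in a cyclic scan. All proofs below are self-contained.

## 3 Background: LLM Inference

**Generative Inference.** A model with $l\ge2$ layers reads prompts of length $s\ge1$ and generates $n\ge1$ tokens for each. The computation for one GPU batch is a *row* of $N=nl$ *squares*, which must be computed in order. The squares use layers $1,\dots,l$, repeated $n$ times.

**Memory Analysis.** Our unit of memory is the KV cache of one GPU batch for one token at one layer. Each of the first $l$ squares of a row produces $s$ units, and each later square produces one. The cache is kept until the last square is computed. After $t$ squares, a row therefore stores

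$$m_t=t+(s-1)\min(t,l),\qquad 0\le t\le N-1,$$

and after $N$ squares it stores nothing. Its peak is $P=m_{N-1}$.

## 4 Offloading Strategy

### 4.1 Problem Formulation

We use the setting analyzed by Sheng et al. (2023, Appendix A.2). The supply of rows is unlimited. A *valid schedule* interleaves them in any way, subject to two constraints:

- The GPU holds the weights of one layer at a time, and a square can be computed only while its layer is there. Bringing in a layer is a *load*.
- The stored cache, summed over all rows and devices, never exceeds a capacity $M\ge P$. This capacity excludes the weights and the workspace of the current square.

Let $L(R)$ be the number of loads made by the time $R$ rows are finished. The *I/O complexity* of a schedule is $\liminf_{R\to\infty}L(R)/R$.

As in the original proof, only weight traffic is counted. Appendix A.2.2 explains why the result also holds with cache and activation traffic included, and with the original token-level memory accounting.

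### 4.2 Compute Schedule

The zig-zag schedule with block size $B$ takes $B$ rows. For $t=1,\dots,N$, it loads the layer of square $t$ and computes that square in all $B$ rows. It then takes the next $B$ rows. Its peak memory is $BP$.

**Theorem 4.1** (Sheng et al., 2023). *For all $l\ge2$ and $s,n,B\ge1$, the zig-zag schedule with block size $B$ has at most twice the I/O complexity of any valid schedule with the same memory $M=BP$.*

The proof is in Appendix A.2. For any capacity $M\ge BP$, it gives the factor $2M/(BP)$.

**Rounding.** The equation $M=BP$ says that the block fills the memory. The original proof uses the same convention: it lets the peak reach the capacity and sets aside discreteness in a footnote. The next result shows that the convention is often unnecessary, but cannot be dropped altogether.

**Proposition 4.2.** *Let $B=\lfloor M/P\rfloor$ be the largest feasible block size.*

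*(a) If $s,n\ge2$ and $B(s-1)l(N-l-1)\ge NP$, the factor 2 holds whether or not $P$ divides $M$.*

*(b) If $s=1$, $n=5$ and $M=9l-1$, the zig-zag schedule costs at least $5/2$ times the optimum.*

*(c) No constant smaller than 2 is valid in Theorem 4.1.*

For FlexGen's main workloads, $s\in\{512,1024\}$ and $n=32$, part (a) covers every $B\ge2$.

### 4.3 Extension to Multiple Resident Layers

The original proof relies on each load serving at most one square per row. This fails when the GPU holds several layers, but we can still follow a row through the loads.

**Theorem 4.3.** *Suppose the GPU can hold any $k$ layers, where $1\le k<l$. Let $s,n\ge7$ and $M=BP$. If the zig-zag schedule loads only missing layers and evicts the most recently used layer when the GPU is full, its I/O complexity is at most twice that of any valid schedule.*

Appendix A.4 gives the proof and shows that some restriction on $s$ and $n$ is necessary.

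## 5 Conclusion

The factor-two guarantee follows from two facts: a row waits through a load between consecutive squares, and its cache averages at least half its peak.

## References

Ao, R., Dong, J., Luo, G., and Simchi-Levi, D. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555, 2026.

Feng, Y., Yang, Z., and Zhang, Y. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.

Little, J. D. C. A proof for the queuing formula: $L=\lambda W$. *Operations Research*, 9(3):383–387, 1961.

Sheng, Y., Zheng, L., Yuan, B., Li, Z., Ryabinin, M., Fu, D. Y., Xie, Z., Chen, B., Barrett, C., Gonzalez, J. E., Liang, P., Ré, C., Stoica, I., and Zhang, C. FlexGen: High-throughput generative inference of large language models with a single GPU. arXiv:2303.06865, 2023.

Sleator, D. D. and Tarjan, R. E. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

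Wang, X., Shen, H., Tian, H., and Tao, Y. Approximation algorithms for dual-memory request scheduling in disaggregated LLM inference. arXiv:2610.15579, 2026.

Wu, J., Guo, B., Ning, L., Liu, I., Wu, C., Zheng, T., and Yiu, S. M. Starting times for identical jobs whose memory use grows until they end. arXiv:2605.00528, 2026.

## A Appendix

### A.1 Notations

| Symbol | Meaning |
|---|---|
| $l,\ s,\ n$ | number of layers, prompt length, output length |
| $N=nl$ | number of squares in a row |
| $m_t$ | cache stored by a row after $t$ squares; $m_0=0$ |
| $P=m_{N-1}$ | peak cache of a row |
| $M$ | cache capacity |
| $B$ | number of rows in a block |

### A.2 Compute Schedule Optimality

#### A.2.1 Proof of Theorem 4.1

Along a row, no square produces more cache than an earlier one. Hence the first $N-1-t$ squares produce at least as much as squares $t+1,\dots,N-1$. That is,

$$m_t+m_{N-1-t}\ge P\qquad(0\le t\le N-1).\tag{1}$$

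Summing these $N$ inequalities gives $m_1+\dots+m_{N-1}\ge NP/2$.

Now suppose a valid schedule finishes $R$ rows with $L$ loads, and add up the cache stored at the moments of these loads. The total is at most $LM$. Squares $t$ and $t+1$ of a row use different layers, so a load occurs between them, while the row stores $m_t$. Each finished row thus contributes at least $m_1+\dots+m_{N-1}$, and

$$LM\ \ge\ R\,(m_1+\dots+m_{N-1})\ \ge\ RNP/2.\tag{2}$$

With $M=BP$, this reads $L/R\ge N/(2B)$. The zig-zag schedule uses $N/B$ loads per row. ∎

#### A.2.2 Discussion

**Memory accounting.** The proof applies to any cache sizes with $m_0=0$ and peak $P$ that satisfy (1). The original proof charges a row working on token $i$ for $s+i-1$ tokens in every layer. This corresponds to $m_t=l(s+\lfloor t/l\rfloor)$ for $t\ge1$, with $P=l(s+n-1)$. Then (1) is an equality at $t=0$ and $t=N-1$, and otherwise its left side is $l(2s+n-1)\ge P$. Giving each open row an activation buffer of size $a$ also preserves (1), since it adds $a$ to the right side and at least $a$ to the left.

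**Other traffic.** In the original model, every square fetches its cache and activations and offloads its outputs. Each finished row therefore incurs the same extra cost $c\ge0$ under every schedule. Since $x\le2y$ implies $x+c\le2(y+c)$, the factor 2 also holds for total I/O.

**Tokens instead of rows.** At most $M$ rows are open at once, so the number of generated tokens differs from $nR$ by at most $nM$. Measuring I/O per token gives the same asymptotic ratio.

### A.3 Proof of Proposition 4.2

(a) For $n\ge2$ we have $P=N-1+(s-1)l$, and

$$\sum_{t=1}^{N-1}m_t=\frac{N(N-1)}2+(s-1)\Big(lN-\frac{l(l+1)}2\Big)=\frac{NP+(s-1)l(N-l-1)}2 .$$

By hypothesis this is at least $N(B+1)P/(2B)$, which exceeds $NM/(2B)$. The first inequality of (2) gives $L/R>N/(2B)$.

For the other two parts, take $s=1$, so that $m_t=t$ and $P=N-1$. We use staggered starts, as in the diagonal schedule of Sheng et al. A *sweep* loads layers $1,\dots,l$ in order and advances every open row by one square at each load. Opening one row at the start of every $g$-th sweep costs $gl$ loads per row in the long run. A row working on token $i$ stores at most $\min(il,N-1)$.

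(b) Take $g=2$. In any sweep, the open rows work on distinct tokens from $\{1,3,5\}$ or from $\{2,4\}$. They store at most $9l-1$, so the schedule is valid, and it costs $2l$ loads per row. Since $2P=10l-2>M$, the zig-zag schedule has $B=1$ and costs $5l$.

(c) Take $B\ge2$, $n=2B-2$ and $g=1$. Since $N\ge2B$, the stored cache is at most

$$l(1+\dots+n)=N(B-\tfrac12)\le B(N-1)=BP.$$

The ratio of the two costs is $(N/B)/l=2-2/B$, which tends to 2. ∎

### A.4 Proof of Theorem 4.3

Put $\rho=(l-k)/(l-1)$.

**Upper bound.** The zig-zag schedule visits the layers cyclically, with $N$ visits per block. A layer evicted at visit $p$ was used at visit $p-1$, so it is next needed at visit $p+l-1$. The layers evicted during any $l-1$ consecutive visits are therefore distinct, and all are absent after the last of these visits.

The GPU stays full once evictions begin, so there are at most $l-k$ such layers. All but the first $k$ loads cause an eviction. The I/O complexity is thus at most $\rho N/B$.

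**Lower bound.** Again add up the cache stored at all loads, and fix a finished row. For $l\le t\le N-l$, its squares $t,\dots,t+l-1$ use all $l$ layers. At least $l-k$ loads therefore occur between the first and last of these squares, and the row stores at least $m_t$ at each.

A load lies in at most $l-1$ of these windows, so the row contributes at least $\rho\sum_{t=l}^{N-l}m_t$. Moreover,

$$\sum_{t=l}^{N-l}m_t=(N-2l+1)\Big((s-1)l+\frac N2\Big)\ge l^2(n-2)\Big(s-1+\frac n2\Big)\ge\frac{l^2n(s-1+n)}2\ge\frac{NP}2 .$$

The middle inequality is equivalent to $(n-4)(s-3)\ge8$, which holds for $s,n\ge7$. Hence $LM\ge\rho RNP/2$, and $L/R\ge\rho N/(2B)$. ∎

**A restriction is necessary.** Let $s=n=1$, $k=l-1$ and $M=B(l-1)$. Keep layers $2,\dots,l-1$ resident. Load layer 1 and compute the first square of $M-l+2$ rows. Then replace it by layer $l$ and finish these rows one at a time.

Repeating this gives a valid schedule with $2/(M-l+2)$ loads per row. The zig-zag schedule needs at least one load per block under any eviction rule. The ratio is therefore at least $(M-l+2)/(2B)$, which tends to $(l-1)/2$ as $B\to\infty$. This limit exceeds 2 for $l\ge6$.
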